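\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPhi}{\overline{\Phi}}

\title{Distributional Dominance: Stein's Paradox\\ under the Wasserstein Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal $X\sim P$ is observed as $Y=X+\sigma Z$ with $Z$ standard normal, and a denoiser is judged by the $2$-Wasserstein distance from its output law to $P$. We ask which denoisers beat the identity for \emph{every} $P$. The Bayes denoiser does not, and neither does any of Liang's higher-order score denoisers $T_K$, $1\le K<\infty$. We derive an exact Wasserstein counterpart of Stein's risk identity and use it to restore dominance. The denoiser $T_1$ dominates once its score is projected onto decreasing functions. Higher-order scores yield a hierarchy of dominating denoisers that converges to the Brenier map uniformly over $P$.

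For $d\ge3$ normal means, the rule $(1-c\sigma^2/\|\bY\|^2)\bY$ dominates the raw data, as an estimate of the empirical distribution of the means, exactly when $0<c\le d-4+r_d$. Here $r_d$ is the best-case risk of the raw data. This range always contains the James--Stein constant $d-2$. Its endpoint is $d+(\frac32+o(1))(2\pi d)^{1/3}$, in place of the classical $2(d-2)$.
\end{abstract}

\section{Introduction}

A real signal $X$ with unknown law $P$ is observed through independent Gaussian noise of known size $\sigma>0$:
\[
Y=X+\sigma Z,\qquad Z\sim\mathcal N(0,1).
\]
Write $Q$ for the law of $Y$, $q$ for its density, and $F,G$ for the distribution functions of $P,Q$. Our only standing assumption is that $P$ has finite variance.

\subsection{Stein's Paradox and Dominance}

Stein's identity \cite{Ste81} gives the change in mean squared error caused by a correction $h$:
\begin{equation}\label{eq:sure}
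\E|Y+h(Y)-X|^2-\E|Y-X|^2=\E\big[h^2(Y)+2\sigma^2h'(Y)\big].
\end{equation}
The Bayes correction $h=\sigma^2q'/q$ makes this negative for every $P$. Likewise, for a vector $\bY$ of $d\ge3$ observations with unknown means, the rule $(1-c\sigma^2/\|\bY\|^2)\bY$ is never worse than $\bY$ when $0\le c\le2(d-2)$ \cite{JS61}. The force of the paradox is that no signal is an exception.

Liang \cite{Lia25a,Lia25b} studies denoising at the level of distributions, with error $W_2(T\sharp Q,P)$. He expands the Brenier map $T_\infty=F^{-1}\circ G$ in powers of $\sigma^2$ and obtains denoisers
\[
T_0(y)=y,\qquad T_1(y)=y+\frac{\sigma^2}{2}\frac{q'(y)}{q(y)},\qquad T_2,\ T_3,\ \dots,
\]
where $T_K-\id$ is a polynomial in the scores $q^{(m)}/q$, $m\le 2K-1$. He presents their improvement over $T_0$ as an analogue of Stein's paradox. The error bounds, however, concern a smooth $P$ and small $\sigma$. This leaves a question open:
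\begin{center}
\emph{Which denoisers reduce the Wasserstein error for every signal and every noise level?}
\end{center}
The map $T_\infty$ does so trivially, but computing it from $Q$ amounts to Gaussian deconvolution. The question matters for rules that use a few scores, or finitely many observations.

\subsection{Dominating Denoisers}

Our starting point is the following counterpart of \eqref{eq:sure}, valid when $h$ is Lipschitz and $\id+h$ is nondecreasing:
\begin{equation}\label{eq:wsure}
W_2^2\big((\id+h)\sharp Q,P\big)-W_2^2(Q,P)=\E\big[h^2(Y)+2\sigma^2\omega(Y)h'(Y)\big].
\end{equation}
The only new ingredient is a weight $\omega(y)\in(0,1]$. It is a fixed functional of the posterior law of $Z$ given $Y=y$, whose moments are determined by the scores at $y$. Finitely many scores therefore confine $\omega(y)$ to an interval. We use these intervals to certify that a denoiser helps. No $T_K$ with $1\le K<\infty$ dominates the identity, but a shape-constrained version of $T_1$ does, and so does every member of a new hierarchy that converges to $T_\infty$.

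For $d$ normal means we determine the dominance range of James--Stein shrinkage exactly. The largest safe constant $c$ is as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
loss & every $d\ge3$ & $d=3$ & $d\to\infty$\\
\hline
squared error & $2(d-2)$ & $2$ & $2d-4$\\
Wasserstein & $d-4+r_d\ \ge\ d-2$ & in $(1,1.05)$ & $d+(\frac32+o(1))(2\pi d)^{1/3}$\\
\hline
\end{tabular}
\end{center}
Thus the James--Stein choice $c=d-2$, although known to over-shrink, always improves the estimated distribution. It does so with little room to spare, both at $d=3$ and for large $d$.

\paragraph{Organization of Results}
Section~\ref{sec:pop} treats denoisers built from $Q$. Theorem~\ref{thm:identity} proves \eqref{eq:wsure}, and Theorem~\ref{thm:fail} shows that the Bayes denoiser and the $T_K$ can do harm. Theorems~\ref{thm:anti} and~\ref{thm:hier} construct dominating denoisers. Section~\ref{sec:js} treats finitely many observations: Theorem~\ref{thm:range} gives the exact range, and Theorem~\ref{thm:rd} evaluates its endpoint. The two longest proofs are in the appendix.

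\subsection{Relations to the Literature}

That posterior means are under-dispersed was already noted by Eddington \cite{Edd40}. Constrained Bayes estimators \cite{Lou84,Gho92} and their optimal transport versions \cite{GS24,JIS25} correct this by matching moments of $P$, or $P$ itself. Beyler and Bach \cite{BB25} compare $T_1$ with the Bayes denoiser. They give closed forms for Gaussian signals and bounds under regularity or support assumptions. The higher-order bounds of \cite{Lia25a,Lia25b} require smoothness that grows with the order. We instead compare with the identity over all signals, including discrete ones, at a fixed noise level.

The loss in Section~\ref{sec:js} is the squared error for the \emph{ranked} means when the ranking is unknown, a problem that goes back to \cite{BC68}. The closest work is that of Malinovsky and Rinott \cite{MR10}. For i.i.d.\ random effects, they show that suitable linear shrinkage of the order statistics lowers the risk averaged over the effects. Their shrinkage factor depends on the variance of the effects. We treat a data-driven factor and every fixed mean vector, and our condition is necessary and sufficient. We are not aware of an earlier proof that the James--Stein estimator dominates under this loss.

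Several tools are borrowed. The antitonic score projection is due to Feng, Kao, Xu and Samworth \cite{FKXS24}, who use it for convex $M$-estimation. The construction in Section~\ref{sec:hier} is a taut string, as in \cite{DK01}. The extremal configuration in Theorem~\ref{thm:rd} follows the density of least Fisher information on an interval, familiar from \cite{Bic81}. The constant $\pi^{-1/2}$ in its proof also appears in single-file diffusion from equally spaced particles \cite{LB13}.

\subsection{Notation}

The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bPhi=1-\Phi$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(Q)$; for vectors they are Euclidean. The letter $C$ denotes a universal constant that may change from line to line. We put $\tau=T_\infty-\id$, so that $\|\tau\|=W_2(Q,P)\le\sigma$. The quantile formula for $W_2$ gives
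\begin{equation}\label{eq:quantile}
W_2(T\sharp Q,P)\le\|T-T_\infty\|,\quad\text{with equality if $T$ is nondecreasing.}
\end{equation}
Let $\nu_y$ be the law of $Z$ given $Y=y$, and let $He_m$ be the Hermite polynomials. Differentiating the convolution gives
\begin{equation}\label{eq:hermite}
\sigma^m\frac{q^{(m)}(y)}{q(y)}=(-1)^m\int He_m\dd\nu_y .
\end{equation}
In particular, $\int z^2\dd\nu_y=1+\sigma^2q''/q$ and $\sigma^2(q'/q)'=\Var(\nu_y)-1\ge-1$.

\section{Dominance with Higher-Order Scores}\label{sec:pop}

In this section a denoiser is a rule that assigns a map $T:\R\to\R$ to $(Q,\sigma)$. It \emph{dominates} the identity if $W_2(T\sharp Q,P)\le W_2(Q,P)$ for all $P$ and $\sigma$, with strict inequality somewhere. All our statements are invariant under a common rescaling of $X$ and $\sigma$, so each proof may use any convenient value of $\sigma$.

\subsection{A Wasserstein Stein Identity}

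We first define the weight in \eqref{eq:wsure}.

\begin{definition}[Stein Weight]
For $a,z\in\R$ and a law $\nu$ on $\R$, let
\[
\Lambda(a,z)=\frac{(z-a)_+\bPhi(z)+(a-z)_+\Phi(z)}{\phi(z)},\qquad
\Omega(\nu)=1-\inf_{a\in\R}\int\Lambda(a,z)\dd\nu(z).
\]
The Stein weight is $\omega(y)=\Omega(\nu_y)$. We also put
\[
\ell(z)=1-\frac{z\bPhi(z)}{\phi(z)}=\int_0^\infty te^{-zt-t^2/2}\dd t .
\]
\end{definition}

The function $\Lambda$ is convex in $a$, and for each $a$ it is bounded and continuous in $z$. The integral formula shows that $v\mapsto\ell(\sqrt v)$ is positive, decreasing and convex.

\begin{theorem}[Wasserstein Stein Identity]\label{thm:identity}
For every $P$, $\sigma$ and $y$,
\begin{equation}\label{eq:primitive}
\int_{-\infty}^y\tau\dd Q=\sigma^2\omega(y)q(y),\qquad
\ell\Big(\sqrt{1+\sigma^2q''(y)/q(y)}\Big)\le\omega(y)\le1 .
\end{equation}
Moreover, \eqref{eq:wsure} holds for every Lipschitz $h$ with $h'\ge-1$.
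\end{theorem}

\begin{remark}
If $P$ is a point mass, then $\omega=1$ and \eqref{eq:wsure} reduces to \eqref{eq:sure}. Where $P$ is nearly uniform at scale $\sigma$, the posterior is nearly standard normal, and $\Omega(\mathcal N(0,1))=1/2$. This accounts for the factor $1/2$ in $T_1$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Take $\sigma=1$. Fix $y$, and put $\zeta=y-X$ and $u=G(y)=\E\Phi(\zeta)$. Then
\begin{align*}
\int_{-\infty}^yT_\infty\dd Q&=\int_0^uF^{-1}=\max_{b\in\R}\big\{bu-\E(b-X)_+\big\},\\
\E[Y;Y\le y]&=\E[X\Phi(\zeta)]-q(y).
\end{align*}
Subtract, and write $b=y-a$, so that $b-X=\zeta-a$:
\[
\int_{-\infty}^y\tau\dd Q=q(y)-\min_a\E\big[(\zeta-a)_+-(\zeta-a)\Phi(\zeta)\big]
=q(y)-\min_a\E\big[\Lambda(a,\zeta)\phi(\zeta)\big].
\]
By Bayes' rule this equals $q(y)\Omega(\nu_y)$. Since $\Lambda\ge0$, we have $\Omega\le1$. Choosing $a=0$ and applying Jensen's inequality gives
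\begin{equation}\label{eq:lower}
\Omega(\nu)\ge\int\ell(|z|)\dd\nu\ge\ell\Big(\big(\textstyle\int z^2\dd\nu\big)^{1/2}\Big),
\end{equation}
which completes \eqref{eq:primitive}. By \eqref{eq:quantile}, the left side of \eqref{eq:wsure} is $\|h\|^2-2\langle h,\tau\rangle$. Now integrate by parts using \eqref{eq:primitive}. The boundary terms vanish because $(1+|y|)q(y)\to0$ as $|y|\to\infty$.
\end{proof}

\subsection{Polynomial Score Denoisers Can Do Harm}\label{sec:fail}

For a polynomial $\Psi$ in $m$ variables, consider the denoiser
\[
T_\Psi=\id+\sigma\,\Psi\Big(\sigma\frac{q'}{q},\dots,\sigma^m\frac{q^{(m)}}{q}\Big).
\]

\begin{theorem}[Failure of Dominance]\label{thm:fail}
Suppose that $\Psi(0)=0$ and $\nabla\Psi(0)\ne0$. For every $\sigma>0$ there is a law $P$ with a smooth, compactly supported density such that
\[
W_2(T_\Psi\sharp Q,P)>W_2(Q,P).
\]
\end{theorem}

\begin{remark}
The theorem covers the Bayes denoiser and every $T_K$ with $1\le K<\infty$. It also covers $\id+\lambda\sigma^2q'/q$ for every $\lambda\ne0$, so damping the step does not help. The proof is in Section~\ref{app:fail}. Two high frequencies of $P$ combine to give $\tau$ a lower-frequency component. The noise all but erases the high frequencies from $q$, so the denoiser can be led to move against that component. The resulting excess error is small. The signal oscillates on a scale finer than $\sigma$, so there is no conflict with the small-noise theory.
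\end{remark}

\subsection{The Antitonic Denoiser}

When $h'\le0$, a lower bound on $\omega$ suffices to control \eqref{eq:wsure}. This suggests making the score decreasing.

\begin{definition}[Antitonic Denoiser]
Let $\widehat J$ be the least concave majorant of $J=q\circ G^{-1}$ on $(0,1)$. Put
\[
\psi=\widehat J'\circ G,\qquad T^{\downarrow}=\id+\frac{\sigma^2}{2}\psi .
\]
\end{definition}

By \cite[Theorem 2]{FKXS24}, $\psi$ is the $L^2(Q)$ projection of $q'/q$ onto nonincreasing functions. It is the population solution of score matching under that constraint.

\begin{theorem}[Dominance with One Score]\label{thm:anti}
For every $P$ and $\sigma$, the map $T^\downarrow$ is increasing, and
\[
W_2^2(Q,P)-W_2^2(T^\downarrow\sharp Q,P)\ \ge\ \frac{\sigma^4}{60}\,\E\psi^2(Y)\ \ge\ \frac{\sigma^4}{60\Var(Y)} .
\]
In particular, $T_1$ strictly improves on the identity whenever $q$ is log-concave.
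\end{theorem}

\begin{remark}
The bound parallels the gain $\sigma^4\E(q'/q)^2$ of the Bayes denoiser in \eqref{eq:sure}. The constant $1/60$ is not optimized. Replacing $\psi$ by an estimate $\widehat\psi$ changes the distance by at most $\frac{\sigma^2}2\|\widehat\psi-\psi\|$, so the improvement survives a small enough estimation error. We do not prove finite-sample dominance for such plug-in rules.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:anti}]
Take $\sigma=1$. Put $s=q'/q$ and $\widehat q=\widehat J\circ G$, and let $\mathcal S=\{\widehat q=q\}$ be the contact set. A concave function that touches a smooth function from above is differentiable at the point of contact. Since $J'\circ G=s$, the function $\psi$ is continuous, equals $s$ on $\mathcal S$, and is locally constant off $\mathcal S$.

Suppose that $y_1<y_2$ and $\psi(y_1)>\psi(y_2)$. Let $c_1$ be the last point where $\psi=\psi(y_1)$, and $c_2$ the first point where $\psi=\psi(y_2)$. Both lie in $\mathcal S\cap[y_1,y_2]$. As $s'\ge-1$,
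\[
\psi(y_1)-\psi(y_2)=s(c_1)-s(c_2)\le y_2-y_1 .
\]
Hence $\psi$ is Lipschitz, $t:=-\psi'$ takes values in $[0,1]$, and $T^\downarrow$ is increasing. Moreover $t=0$ off $\mathcal S$, and $t=-s'$ almost everywhere on $\mathcal S$. Since $q''/q=s^2+s'$, almost everywhere
\begin{equation}\label{eq:contact}
t\,\frac{q''}{q}=t\psi^2-t^2,\qquad \widehat q\,'=\psi q,\qquad
(\psi^j\widehat q\,)'=(\psi^{j+1}-jt\psi^{j-1})\,q\quad(j\ge1).
\end{equation}

The function $\mathcal I=\phi\circ\Phi^{-1}$ is concave, so $q(y)=\E\,\mathcal I(\Phi(y-X))\le\mathcal I(G(y))$. Thus $0\le\widehat J\le\mathcal I$. With $v=\min(u,1-u)$, concavity gives
\[
|\widehat J'(u)|\le\widehat J(u)/v\le C\sqrt{\log(1/v)}.
\]
So $\psi(Y)$ has all moments, and $\psi^j\widehat q\to0$ at $\pm\infty$. Integrating \eqref{eq:contact} with $j=1$ and $j=3$ yields
\[
A:=\E\psi^2=\E t,\qquad \E\psi^4=3B,\quad\text{where } B:=\E[t\psi^2]\le A .
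\]
Also $y\,\widehat q(y)\to0$ by Chebyshev's inequality, so $\E\psi=0$ and $\E[Y\psi]=-\int\widehat q\le-1$. By Cauchy--Schwarz, $A\ge1/\Var(Y)$. In particular $A,B>0$.

Cauchy--Schwarz also gives $B^2\le3B\,\E t^2$. Therefore
\[
\E\Big[t\,\frac{q''}{q}\Big]=B-\E t^2\le\frac23B\le\frac23A .
\]
Apply \eqref{eq:primitive}, and then Jensen's inequality under the probability density $tq/A$:
\[
\E[t\omega]\ge A\,\ell\big(\sqrt{5/3}\big)\ge\frac4{15}A ,
\]
because $\ell(\sqrt{5/3})=0.2676\ldots$. With $h=\psi/2$, the right side of \eqref{eq:wsure} is $A/4-\E[t\omega]\le-A/60$. Finally, if $q$ is log-concave, then $J$ is concave and $T^\downarrow=T_1$.
\end{proof}

\subsection{A Dominating Hierarchy}\label{sec:hier}

Further scores narrow the range of $\omega$ from both sides. We take the smallest displacement that is compatible with these bounds.

\begin{definition}[Taut Denoisers]
For $m\ge2$, let $\omega_m^-(y)$ and $\omega_m^+(y)$ be the infimum and supremum of $\Omega(\nu)$ over all laws $\nu$ with the same first $m$ moments as $\nu_y$. Let $\tau_m$ be the element of least norm in
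\[
\mathcal C_m=\Big\{h\in L^2(Q):\ \sigma^2\omega_m^-(y)q(y)\le\int_{-\infty}^yh\dd Q\le\sigma^2\omega_m^+(y)q(y)\ \text{ for all }y\Big\},
\]
and put $S_m=\id+\tau_m$.
\end{definition}

The set $\mathcal C_m$ is closed and convex, and it contains $\tau$ by \eqref{eq:primitive}, so $\tau_m$ is well defined. By \eqref{eq:hermite}, $\omega_m^\pm(y)$ are fixed functions of the $m$ numbers $\sigma^jq^{(j)}(y)/q(y)$, $1\le j\le m$.

\begin{theorem}[Dominance at Every Order]\label{thm:hier}
For every $P$, $\sigma$ and $m\ge2$,
\[
W_2^2(S_m\sharp Q,P)\le W_2^2(Q,P)-\|\tau_m\|^2,\qquad 0<\|\tau_2\|\le\|\tau_3\|\le\cdots.
\]
Moreover, there are universal numbers $\delta_m\to0$ such that
\[
W_2(S_m\sharp Q,P)\le\|S_m-T_\infty\|\le\sigma\delta_m\qquad\text{for all $P$ and $\sigma$.}
\]
\end{theorem}

\begin{remark}
No smoothness of $P$ and no smallness of $\sigma$ is needed. Unlike $T_K(y)$, the value $S_m(y)$ depends on the scores away from $y$, through a convex program. Our argument gives no explicit rate for $\delta_m$.
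\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
Take $\sigma=1$. Minimality gives $\langle\tau_m,\tau-\tau_m\rangle\ge0$, and hence
\begin{equation}\label{eq:proj}
\|\tau-\tau_m\|^2\le\langle\tau,\tau-\tau_m\rangle\le\|\tau\|^2-\|\tau_m\|^2 .
\end{equation}
The sets $\mathcal C_m$ decrease, and $0\notin\mathcal C_2$ by \eqref{eq:lower}. With \eqref{eq:quantile}, this proves the first claim.

The functional $\Omega$ is weakly continuous. Indeed, if $\nu^k\to\nu$, then the convex functions $a\mapsto\int\Lambda(a,z)\dd\nu^k$ converge pointwise, hence locally uniformly. Their limit tends to infinity with $|a|$, so their minima converge.

For $A>1$ let $\mathcal K_A=\{\nu:\int e^{z^2/8}\dd\nu\le A\}$. Let $\epsilon_m(A)$ be the supremum of $|\Omega(\nu)-\Omega(\nu')|$ over $\nu\in\mathcal K_A$ and all $\nu'$ with the same first $m$ moments. Then $\epsilon_m(A)\to0$. To see this, take such pairs with $m\to\infty$. Along a subsequence, $\nu$ converges, with all its moments, to a law in $\mathcal K_A$. That law is determined by its moments, so $\nu'$ has the same weak limit, and continuity of $\Omega$ applies.

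Put $g(y)=q(y)\int e^{z^2/8}\dd\nu_y\ge q(y)$ and $\Delta(y)=\int_{-\infty}^y(\tau-\tau_m)\dd Q$. We always have $|\Delta|\le(\omega_m^+-\omega_m^-)q\le q$. Distinguishing whether $\nu_y\in\mathcal K_A$, we get
\[
|\Delta|\le\big(2\epsilon_m(A)+1/A\big)\,g .
\]
The functions $g/q=\E[e^{Z^2/8}\mid Y]$ and $g'/q=-\frac34\E[Ze^{Z^2/8}\mid Y]$ have norm at most $C$, and $\|\tau\|\le1$. In particular $g\tau$ is Lebesgue integrable. The boundary terms in the next two integrations by parts therefore vanish along suitable sequences. First,
\[
\int g\dd T_\infty=\int g\dd y-\int g'\tau\dd y\le C.
\]
Second, by \eqref{eq:proj},
\[
\|\tau-\tau_m\|^2\le-\int\Delta\dd\tau\le\int|\Delta|\,(\mathrm dT_\infty+\mathrm dy)\le C\big(\epsilon_m(A)+1/A\big).
\]
The right side does not depend on $P$. Take $\delta_m^2$ to be its infimum over $A$.
\end{proof}

\section{James--Stein Shrinkage under the Wasserstein Metric}\label{sec:js}

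We now assume no knowledge of $Q$. The signal law has $d$ atoms, and each is observed once. We normalize $\sigma=1$.

\begin{definition}[Model]
Let $\bY=\theta+\bZ$, with $\theta\in\R^d$ and $\bZ\sim\mathcal N(0,I_d)$. The loss of an estimate $\widehat\theta\in\R^d$ is
\[
D(\widehat\theta,\theta)=d\cdot W_2^2\Big(\frac1d\sum_j\delta_{\widehat\theta_j},\frac1d\sum_j\delta_{\theta_j}\Big)=\min_{\varsigma}\sum_{j=1}^d\big(\widehat\theta_j-\theta_{\varsigma(j)}\big)^2,
\]
where $\varsigma$ ranges over permutations. The risk of the raw data and its best-case value are
\[
R(\theta)=\E D(\bY,\theta),\qquad r_d=\inf_{\theta\in\R^d}R(\theta).
\]
\end{definition}

The function $R$ is continuous and is unchanged when a constant is added to every coordinate. Also $R\le R(0)=d$. The inequality is strict when two coordinates differ, since the corresponding observations may then be out of order. Hence $r_d<d$.

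\subsection{The Exact Dominance Range}

\begin{theorem}[Exact Range]\label{thm:range}
Let $d\ge3$, $c>0$ and $\widehat\theta_c=(1-c/\|\bY\|^2)\bY$. Then $\E D(\widehat\theta_c,\theta)\le R(\theta)$ for all $\theta$ if and only if
\[
c\le c_d:=d-4+r_d .
\]
In that case, for every $\theta$,
\[
\E D(\widehat\theta_c,\theta)<R(\theta)-c\,(c_d-c)\,\E\|\bY\|^{-2}.
\]
\end{theorem}

\begin{remark}
Without the minimum over permutations we would have $R\equiv d$, and $c_d$ would be the classical $2(d-2)$. The guaranteed gain is largest at $c=c_d/2$. By Theorem~\ref{thm:rd} this is asymptotically half the James--Stein constant, which matches the half step in $T_1$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Let $M(y,\theta)=\max_\varsigma\sum_jy_j\theta_{\varsigma(j)}$. For $a\in\R$,
\[
D(ay,\theta)\le a^2\|y\|^2-2aM(y,\theta)+\|\theta\|^2 .
\]
Equality holds for $a\ge0$, and for $a<0$ the gap is at most $4|a|\|y\|\|\theta\|$. Put $H(y)=M(y,\theta)-\langle y,\theta\rangle\ge0$. Taking $a=1-c/\|\bY\|^2$ gives
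\begin{equation}\label{eq:diff}
\E D(\widehat\theta_c,\theta)-R(\theta)=c\,\E\,\frac{c-2\langle\bY,\bY-\theta\rangle+2H(\bY)}{\|\bY\|^2}-e(\theta),
\end{equation}
where $0\le e(\theta)\le4c\|\theta\|\,\E\big[\|\bY\|^{-1};\|\bY\|^2<c\big]$. Stein's lemma gives
\[
\E\frac{\langle\bY,\bY-\theta\rangle}{\|\bY\|^2}=(d-2)\,\E\|\bY\|^{-2}.
\]

To handle $H$, write $\|y\|^{-2}=\frac12\int_0^\infty e^{-s\|y\|^2/2}\dd s$, complete the square, and substitute $v=1/(1+s)$. For every $f\ge0$ this gives
\[
\E\frac{f(\bY)}{\|\bY\|^2}=\int_0^1\E f\big(v\theta+\sqrt v\,\bZ\big)\,w_\theta(v)\dd v,\qquad
w_\theta(v)=\tfrac12v^{d/2-2}e^{-(1-v)\|\theta\|^2/2}.
\]
The function $M$ is positively homogeneous in each argument. With $\vartheta=\sqrt v\,\theta$, it follows that
\[
2H\big(v\theta+\sqrt v\,\bZ\big)=2M(\vartheta+\bZ,\vartheta)-2\langle\vartheta+\bZ,\vartheta\rangle=\|\bZ\|^2-D(\vartheta+\bZ,\vartheta).
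\]
This has expectation $d-R(\sqrt v\,\theta)$. So \eqref{eq:diff} becomes
\begin{equation}\label{eq:jsrisk}
\E D(\widehat\theta_c,\theta)-R(\theta)=c\int_0^1\Big[c-(d-4)-R\big(\sqrt v\,\theta\big)\Big]w_\theta(v)\dd v-e(\theta).
\end{equation}
The bracket is at most $c-c_d$, and strictly less for $v$ near $0$. Since $\int_0^1 w_\theta=\E\|\bY\|^{-2}$, this proves sufficiency and the stated bound.

Conversely, let $c>c_d$, and choose $\theta$ with $c>d-4+R(\theta)$. Apply \eqref{eq:jsrisk} at $\theta^t=\theta+t(1,\dots,1)$ and let $t\to\infty$. The bracket does not depend on $t$. The measures $\|\theta^t\|^2w_{\theta^t}(v)\dd v$ converge weakly to the unit mass at $v=1$, and $e(\theta^t)$ is exponentially small. Hence $\|\theta^t\|^2$ times the risk difference tends to $c\,[c-(d-4)-R(\theta)]>0$.
\end{proof}

\subsection{The Best-Case Risk and a Cube-Root Law}\label{sec:rd}

By Theorem~\ref{thm:range}, the James--Stein estimator dominates exactly when $r_d\ge2$.

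\begin{theorem}[Best-Case Risk]\label{thm:rd}
\leavevmode
\begin{enumerate}
\item[(i)] We have $r_d\ge2$ for every $d\ge3$, and $2<r_3<2.05$. Consequently the James--Stein estimator $\widehat\theta_{d-2}$ has strictly smaller Wasserstein risk than $\bY$ at every $\theta\in\R^d$.
\item[(ii)] As $d\to\infty$, $\ r_d=\big(\frac32+o(1)\big)(2\pi d)^{1/3}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) reflects a trade-off. If the means are spread over an interval of length $L$, the blurring of their distribution costs about $\pi^2d/L^2$ at best. The fluctuations of the order statistics cost $\pi^{-1/2}$ per unit length, however densely the means are packed. Minimizing the sum gives the stated constant. Section~\ref{app:rd} proves that no configuration does better.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:rd}(i)]
\emph{The case $d\ge4$.} Split each vector into its component along $(1,\dots,1)$ and its orthogonal part, which has dimension $k=d-1\ge3$. Permutations preserve the first component and the norm of the second. So
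\[
R(\theta)\ge1+\E\big(\|\vartheta+\bZ'\|-\|\vartheta\|\big)^2=1+k+2\|\vartheta\|^2-2\|\vartheta\|\,\E\|\vartheta+\bZ'\|,
\]
where $\vartheta\in\R^k$ is the orthogonal part of $\theta$ and $\bZ'\sim\mathcal N(0,I_k)$. We may assume $\vartheta\ne0$. The Laplacian of $\|x\|$ is $(k-1)/\|x\|$, which is superharmonic for $k\ge3$. Hence
\[
\E\|\vartheta+\bZ'\|=\|\vartheta\|+\frac{k-1}2\int_0^1\E\|\vartheta+\sqrt t\,\bZ'\|^{-1}\dd t\le\|\vartheta\|+\frac{k-1}{2\|\vartheta\|},
\]
and $R(\theta)\ge2$.

\emph{The case $d=3$.} After sorting, translating and reflecting, we may take $\theta=\sqrt2(-x,0,y)$ with $0\le x\le y$. Then
\[
\frac{3-R(\theta)}2=\E H(\bY)=\sqrt2\,(xU+yV),\quad U=\E[Y_1-\min_jY_j],\quad V=\E[\max_jY_j-Y_3].
\]
Let $\lambda(x)=\E(Z-x)_+$. The range of three numbers is half the sum of their pairwise distances, so
\[
U+V=\sum_{i<j}\E(Y_i-Y_j)_+=\sqrt2\,\big[\lambda(x)+\lambda(y)+\lambda(x+y)\big].
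\]
Also $U\ge\E(Y_1-Y_2)_+=\sqrt2\,\lambda(x)$. Writing $xU+yV=y(U+V)-(y-x)U$, we obtain
\begin{equation}\label{eq:three}
3-R(\theta)\le4\big[x\lambda(x)+y\lambda(y)+y\lambda(x+y)\big],
\end{equation}
with equality when $x=y$. The choice $x=y=1/2$ gives $R(\theta)=2.042\ldots$.

The function $\lambda$ is log-concave, being the tail integral of $\bPhi$. The tangent to $\log\lambda$ at $0.6$ gives $\lambda(x)\le\kappa\beta e^{1-\beta x}$, where
\[
\beta=\frac{\bPhi(0.6)}{\lambda(0.6)}=\frac{0.27425\ldots}{0.16867\ldots},\qquad
\kappa=\frac{\lambda(0.6)\,e^{0.6\beta-1}}{\beta}=0.1012\ldots.
\]
Thus $y\lambda(y)\le\kappa$ and $y\lambda(x+y)\le\kappa e^{-\beta x}$. The bracket in \eqref{eq:three} is at most
\[
\kappa\Big[1+\max_{z\ge0}\,(1+ez)e^{-z}\Big]=\kappa\,(1+e^{1/e})<0.102\times2.445<\tfrac14 .
\]
Hence $r_3>2$.
\end{proof}

\appendix
\section{Technical Proofs}

\subsection{Proofs for Section~\ref{sec:fail}}\label{app:fail}

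\begin{proof}[Proof of Theorem~\ref{thm:fail}]
By scaling, it suffices to find an example for one value of $\sigma$.

\emph{Step 1: a periodic signal.} Let
\[
\bar F(x)=x+a(\sin2x+\sin3x)+b\sin(x-\alpha),\qquad a,b\ge0,\quad 5a+b\le\tfrac12,
\]
so that $\frac12\le\bar F'\le\frac32$. Integration by parts and a change of variables give
\[
\Gamma:=\int_0^{2\pi}\big(\bar F^{-1}(y)-y\big)\sin y\dd y=\int_0^{2\pi}\cos\bar F(x)\dd x .
\]
At $b=0$, Taylor expansion gives $\Gamma=-\pi a^2/2+O(a^3)$. Fix $a>0$, and then $b>0$, so small that $\Gamma<0$ for every $\alpha$.

With $\epsilon=e^{-\sigma^2/2}$, put
\[
\bar G(y)=\E\bar F(y-\sigma Z)=y+b\epsilon\sin(y-\alpha)+a\epsilon^4\sin2y+a\epsilon^9\sin3y,\qquad \bar q=\bar G'.
\]
Let $\bar\tau=\bar F^{-1}\circ\bar G-\id$, and let $\bar h$ be the displacement $T_\Psi-\id$ computed from $\bar q$. Both are $2\pi$-periodic. The polynomial $A(w)=\sum_j\partial_j\Psi(0)w^j$ is nonzero. As $\sigma\to\infty$,
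\[
\bar h(y)=\sigma b\epsilon\,\mathrm{Re}\big[A(i\sigma)e^{i(y-\alpha)}\big]+O(\epsilon^{3/2})\qquad\text{in the $C^1$ norm.}
\]
The ratio $A(i\sigma)/|A(i\sigma)|$ has a limit $e^{i\alpha_0}$. Choose $\alpha=\alpha_0+\pi/2$. Then $\bar h=\zeta\,(\sin y+o(1))$ in $C^1$, where $\zeta=\sigma b\epsilon|A(i\sigma)|\to0$. Also $\bar q\to1$ and $\bar\tau\to\bar F^{-1}-\id$ uniformly. For large $\sigma$, the map $\id+\bar h$ is therefore increasing, and
\begin{equation}\label{eq:periodic}
\int_0^{2\pi}\big[(\bar h-\bar\tau)^2-\bar\tau^2\big]\bar q\dd y=\zeta\,\big(-2\Gamma+o(1)\big)>0 .
\end{equation}
Fix such a $\sigma$.

\emph{Step 2: truncation.} Let $w_n$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,2\pi n]$ and supported in $[-1,2\pi n+1]$. Let $P_n$ have density $w_n\bar F'/M_n$, where $M_n\sim2\pi n$ is the normalizing constant. Write $F_n,G_n,Q_n,q_n$ for the associated objects, and $h^{[n]},\tau^{[n]}$ for the displacements of $T_\Psi$ and $T_\infty$.

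The function $M_nF_n-\bar F$ is $\frac32$-Lipschitz and equals a constant $\kappa_n$ on $[0,2\pi n]$. Hence $M_nG_n-\bar G-\kappa_n$ and each of its derivatives tend to zero uniformly on $B_n=[\sqrt n,2\pi n-\sqrt n]$. Since $\bar F',\bar q\ge\frac12$, it follows that $h^{[n]}-\bar h\to0$ and $\tau^{[n]}-\bar\tau\to0$ uniformly on $B_n$. Also $Q_n(B_n)\to1$.

Both differences are bounded in $L^4(Q_n)$. For the first, use \eqref{eq:hermite} and Jensen's inequality. For the second, use $\|\tau^{[n]}\|_{L^4(Q_n)}=W_4(Q_n,P_n)\le3^{1/4}\sigma$. So both tend to zero in $L^2(Q_n)$. The triangle inequality, and \eqref{eq:quantile} for the increasing map $\id+\bar h$, give
\[
W_2(T_\Psi\sharp Q_n,P_n)=\|\bar h-\bar\tau\|_{L^2(Q_n)}+o(1),\qquad W_2(Q_n,P_n)=\|\bar\tau\|_{L^2(Q_n)}+o(1).
\]
For a continuous $2\pi$-periodic $f$, we have $\int f\dd Q_n\to\frac1{2\pi}\int_0^{2\pi}f\bar q$. By \eqref{eq:periodic}, $P_n$ is the required example for large $n$.
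\end{proof}

\subsection{Proofs for Section~\ref{sec:rd}}\label{app:rd}

Recall that $\sigma=1$. The first lemma is a standard consequence of the theory of gradient flows. Write $I(\cdot)$ for Fisher information.

\begin{lemma}\label{lem:fisher}
For every $P$, $\ \frac14I(Q)\le W_2^2(Q,P)\le\frac14I(P)$.
\end{lemma}

\begin{proof}
Let $P_t$ be the law of $X+\sqrt{2t}\,Z$, so that $Q=P_{1/2}$. Let $\mathcal H(P_t)=\int p_t\log p_t$, where $p_t$ is its density. We use the following facts \cite[Chapter 11]{AGS05}. The curve $P_t$ has $W_2$-speed $\sqrt{I(P_t)}$. The information $I(P_t)$ is nonincreasing on $[0,\infty)$. For almost every $t>0$,
\[
\frac{\mathrm d}{\mathrm dt}\mathcal H(P_t)=-I(P_t),\qquad
\frac12\frac{\mathrm d}{\mathrm dt}W_2^2(P_t,Q)\le\mathcal H(Q)-\mathcal H(P_t).
\]
Integrating the speed gives the upper bound. For $t<\frac12$, the right side of the last inequality is at most $-(\frac12-t)I(Q)$. Integrating over $(0,\frac12)$ gives the lower bound.
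\end{proof}

From now on $P=\frac1d\sum_j\delta_{\theta_j}$. Let $N(y)=\#\{j:Y_j\le y\}$ and $k(x)=\#\{j:\theta_j\le x\}$. Put
\[
n(y)=\E N(y),\quad \rho(y)=n'(y)=\sum_j\phi(y-\theta_j),\quad V(y)=\Var N(y)=\sum_j(\Phi\bPhi)(y-\theta_j),
\]
and
\[
\gamma_k=\int_\R\big(\E|N(y)-k|-|n(y)-k|\big)\dd y\ge0 .
\]
Note that $\gamma_0=\gamma_d=0$.

\begin{lemma}[Risk Decomposition]\label{lem:decomp}
$R(\theta)=d\cdot W_2^2(Q,P)+\int_\R\gamma_{k(x)}\dd x$.
\end{lemma}

\begin{proof}
Let $\mu$ be a law with finite variance and distribution function $G_\mu$. Hoeffding's covariance formula for the monotone coupling gives
\[
W_2^2(\mu,P)=\iint(x-y)^2\dd P(x)\dd\mu(y)-2\iint\big[\min\{F(x),G_\mu(y)\}-F(x)G_\mu(y)\big]\dd x\dd y .
\]
Apply this to the empirical law of $\bY$ and take expectations. Then subtract the same formula for the mean of that law, which is $Q$. All terms that are affine in $\mu$ cancel. Since $2\min\{a,b\}=a+b-|a-b|$, what remains is $\frac1d\int\gamma_{k(x)}\dd x$.
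\end{proof}

Call a sequence of pairs $(\theta,x)$, with $d$ varying, \emph{flat} if $\rho(x)\to\infty$ and $\rho(x+y)/\rho(x)\to1$ locally uniformly in $y$.

\begin{lemma}[Fluctuation Cost]\label{lem:gamma}
We have $\gamma_k\le C$ for all $d,\theta,k$. Along every flat sequence, $\gamma_{k(x)}\to\pi^{-1/2}$.
\end{lemma}

\begin{proof}
Fix $0<k<d$, and use $t=n(y)-k$ as the variable of integration. Then $\gamma_k=\int(g/\rho)\dd t$, where $g=\E|t+\xi|-|t|$ and $\xi=N(y)-n(y)$. As $\xi$ is a sum of independent centered Bernoulli variables,
\[
g\le\E|\xi|\le\min\{\sqrt V,2V\},\qquad g\le\frac{2\,\E\xi^4}{|t|^3}\le\frac{2(V+3V^2)}{|t|^3}.
\]
Since $\Phi\bPhi\le2\phi$, we have $V\le2\rho$. Thus
\[
g/\rho\le C\min\big\{(1+V)^{-1/2},\ (1+V)|t|^{-3}\big\}.
\]
Also $|V'|\le\rho$, so $V$ is $1$-Lipschitz in $t$. Let $s\ge1$ be the value of $\sqrt{1+V}$ at $t=0$, and put $t=su$. Then $1+V\ge s^2/2$ for $|u|\le\frac12$, and $1+V\le s^2(1+|u|)$ for all $u$. Hence
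\begin{equation}\label{eq:dom}
\gamma_k=\int\frac{sg}{\rho}\dd u,\qquad \frac{sg}{\rho}\le\frac{C}{1+u^2},
\end{equation}
which proves the first claim.

Now take a flat sequence, translated so that $x=0$, and let $k=k(0)$. The probability measure $\mu=\rho(0)^{-1}\sum_j\phi(\theta_j)\delta_{\theta_j}$ has moment generating function $e^{y^2/2}\rho(y)/\rho(0)$. So $\mu\to\mathcal N(0,1)$ weakly. Both integrands below are bounded, and continuous away from $0$, and the second is odd. Therefore
\[
\frac{V(0)}{\rho(0)}=\int\frac{\Phi\bPhi}{\phi}\dd\mu\to\int_\R\Phi\bPhi=\frac1{\sqrt\pi},\qquad
\frac{n(0)-k}{\rho(0)}=\int\frac{\Phi(-w)-\mathbf 1\{w\le0\}}{\phi(w)}\dd\mu(w)\to0 .
\]
By flatness, $(n(y)-k)/\rho(0)\to y$ locally uniformly. So the point where $t=0$ tends to $0$, and $|V'|\le\rho$ gives $s^2/\rho(0)\to\pi^{-1/2}$.

For fixed $u$, the point where $t=su$ also tends to $0$, because $s=o(\rho(0))$. At that point $V/s^2\to1$ and $\rho/\rho(0)\to1$. The central limit theorem, with bounded second moments, gives $g/s\to\E|u+Z|-|u|$. By \eqref{eq:dom} and dominated convergence,
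\[
\gamma_k\to\frac1{\sqrt\pi}\int_\R\big(\E|u+Z|-|u|\big)\dd u=\frac1{\sqrt\pi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rd}(ii)]
We show that $r_d$ is asymptotic to
\begin{equation}\label{eq:opt}
\min_{L>0}\Big\{\frac{\pi^2d}{L^2}+\frac{L}{\sqrt\pi}\Big\}=\frac32(2\pi d)^{1/3}.
\end{equation}

\emph{Upper bound.} Let $L=(2\pi^{5/2}d)^{1/3}$ be the minimizer. Let $P_*$ have density $p_*(x)=\frac2L\sin^2(\pi x/L)$ on $[0,L]$ and distribution function $F_*$. Then $I(P_*)=4\pi^2/L^2$. Take $\theta_j=F_*^{-1}(j/d)$, with $\theta_0=0$ and $\theta_d=L$.

We have $(F_*^{-1})'(u)\le CL\min(u,1-u)^{-2/3}$, so $\theta_j-\theta_{j-1}\le C\min(j,d+1-j)^{-2/3}$. Hence
\[
d\cdot W_2^2(P,P_*)\le\sum_j(\theta_j-\theta_{j-1})^2\le C.
\]
Gaussian convolution does not increase $W_2$. By Lemma~\ref{lem:fisher} for $P_*$ and the triangle inequality,
\[
W_2(Q,P)\le\pi/L+Cd^{-1/2}=(1+o(1))\,\pi/L .
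\]
Next, $|k(x)-d\cdot F_*(x)|\le1$ implies $|\rho-d\cdot p_**\phi|\le\int|\phi'|\le1$. So the points $x=vL$ form a flat sequence for each fixed $v\in(0,1)$. Outside $[0,L]$ we have $\gamma_{k(x)}=0$. Lemma~\ref{lem:gamma} and bounded convergence give $\int\gamma_{k(x)}\dd x=(1+o(1))L/\sqrt\pi$. Lemma~\ref{lem:decomp} now yields the upper bound.

\emph{Lower bound.} It suffices to consider a sequence of configurations with $R(\theta)=O(d^{1/3})$. Put
\[
B=\log d,\qquad f=\sqrt\rho,\qquad U=\{x:f(x)>B^2\},
\]
and let $L$ now be the Lebesgue measure of $U$. By Lemmas~\ref{lem:fisher} and~\ref{lem:decomp},
\begin{equation}\label{eq:two}
R(\theta)\ge\int(f')^2+\int\gamma_{k(x)}\dd x .
\end{equation}

We begin with the second term. Call $x\in U$ good if $\int_{x-B}^{x+B}(f')^2\le B^2$. By Markov's inequality, the other points of $U$ have measure at most $2R(\theta)/B=o(d^{1/3})$. At a good point, Cauchy--Schwarz gives
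\[
|f(x+y)-f(x)|\le B^{3/2}\le f(x)/\sqrt B\qquad\text{for }|y|\le B.
\]
Every sequence of good points is therefore flat. By Lemma~\ref{lem:gamma}, $\gamma_{k(x)}\to\pi^{-1/2}$ uniformly over good points, and
\begin{equation}\label{eq:var}
\int\gamma_{k(x)}\dd x\ge(1-o(1))\frac{L}{\sqrt\pi}-o(d^{1/3}).
\end{equation}

For the first term we must show that little mass lies where $\rho$ is small. Let $m_j=\#\{i:|\theta_i-\theta_j|\le2\}$. The points of $[\theta_j-1,\theta_j+1]$ within distance $1/(2m_j)$ of some $\theta_i$ have measure at most $1$. Hence
\[
R(\theta)\ge\sum_j\E\min_i(Y_j-\theta_i)^2\ge\sum_j\frac{\phi(1)}{4m_j^2}.
\]
So only $O(B^{12}d^{1/3})=o(d)$ indices have $m_j\le B^6$. For each remaining index, $\rho(Y_j)\ge B^6\phi(|Z_j|+2)$, which exceeds $B^5$ with probability $1-o(1)$, uniformly in $j$. Thus
\[
\int_{\{\rho>B^5\}}\rho=\sum_j\mathbb P\big(\rho(Y_j)>B^5\big)=(1-o(1))\,d .
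\]
On $\{\rho>B^5\}$ we have $f-B^2\ge(1-B^{-1/2})f$, so $\int_U(f-B^2)^2\ge(1-o(1))d$. Each component of $U$ is an interval of length at most $L$, and $f-B^2$ vanishes at its endpoints. Wirtinger's inequality on each component gives
\begin{equation}\label{eq:bias}
\int(f')^2\ge\frac{\pi^2}{L^2}\int_U(f-B^2)^2\ge(1-o(1))\frac{\pi^2d}{L^2}.
\end{equation}
Insert \eqref{eq:var} and \eqref{eq:bias} into \eqref{eq:two}, and apply \eqref{eq:opt}.
\end{proof}

\end{document}
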